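\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title{A short complexity proof for proximal bundle methods\\ on hybrid weakly convex composite problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Liang, Monteiro and Zhang on the iteration-complexity of their proximal bundle framework for hybrid weakly convex composite optimization. The main observation is that a null iteration certifies that the prox-center is close to its proximal point. The length of a cycle can therefore be bounded without any information about the rest of the run. The resulting complexity bound never exceeds the original one, constants included, and its logarithmic factor depends on neither the tolerances nor the initial point.
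\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\phi^*:=\inf\{\phi(x):=f(x)+h(x): x\in\R^n\},
\end{equation}
where $h$ is convex, $f$ is $m$-weakly convex, and a subgradient oracle $f'$ satisfies the hybrid condition $\|f'(u)-f'(v)\|\le 2M+L\|u-v\|$ on $\dom h$.

Liang, Monteiro and Zhang \cite{LMZ} solve \eqref{eq:problem} with a proximal bundle framework (PBF). It works in cycles, each of which applies a cutting-plane scheme to the prox subproblem with a fixed center $c$ and stepsize $\lam$. Iteration $j$ computes a gap $t_j$ between an upper and a lower bound for this subproblem, together with a stationarity residual $w_j$. The iteration is null, and the cycle continues, if
\begin{equation}\label{eq:null}
t_j>\delta+\frac{\|w_j\|^2}{8\mu},\qquad\text{where}\quad \mu:=m+\frac1\lam
\end{equation}
and $\delta$ is determined by the tolerances. The main theorem of \cite{LMZ} (Theorem 3.3 there) is an explicit bound on the total number of iterations. Our goal is to prove it more simply, for the same algorithm and under the same assumptions.

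{\it Literature Review:}
Complexity bounds for convex proximal bundle methods appear in \cite{DG,DR,Kiwiel,LM21,LM24}. PBF combines the gap-based cycles of Liang and Monteiro \cite{LM21,LM24} with the local convexification used by Hare and Sagastiz\'abal \cite{HS}.

The only earlier proof of the theorem that we know is the one in \cite{LMZ}, and it has three parts. The first bounds the length of a cycle in terms of its initial gap, through a recursion that is solved in two phases (Subsection 4.1 and Appendix C there). The second counts the cycles by averaging the displacements of the centers, with a separate estimate for the first cycle (Subsection 4.2). The third bounds all the initial gaps uniformly over the run. It relies on the second part, on an auxiliary stepsize, and on two lemmas from \cite{LM24} (Subsection 4.3 and Appendix D).

The closest related results concern bundle methods with the classical descent test. For smooth convex problems, D\'iaz and Grimmer \cite{DG} bound the number of consecutive null steps independently of the accuracy. Liao and Zheng \cite{LZ26} improve this bound to order $\lam L\log(\lam L)$ for large $\lam L$, and also treat composite and H\"older smooth convex problems. In \cite{LZ25}, they analyze a descent-test method for weakly convex $f$ when $h=0$ and $f$ is either Lipschitz continuous or smooth. These results do not apply to PBF, but our cycle bound can be seen as their counterpart for the test \eqref{eq:null}.

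{\it Main contribution.}
To bound the length of a cycle, \cite{LMZ} keeps only the consequence $t_j>\delta$ of \eqref{eq:null}. We show that the discarded term makes the uniform bound on the initial gaps unnecessary. At any null iteration $J$, this term forces the solution $p$ of the prox subproblem to satisfy $\|c-p\|^2\le 18\lam t_J$. The first model of the cycle contains the cut at $c$, so it is already accurate near $p$, and the initial gap is controlled by $t_J$ itself.

The other two parts then become one telescoping sum each. Within a cycle, we sum the reciprocal and the logarithm of the gap together, which avoids the two phases. Across cycles, we show that the Moreau envelope drops by a fixed amount in every cycle that does not stop the method, the first one included.

Several ingredients are known. The one-step inequalities \eqref{eq:two} are the usual starting point for analyzing null iterations \cite{LC,LM21,LMZ,LZ26}, and \cite{DG,LZ26} also measure the gaps from a fixed level. Lemmas \ref{lem:error} and \ref{lem:serious}(a) and inequalities \eqref{eq:dist} are routine facts that essentially appear in \cite{LMZ}, and we prove them again. The use of the Moreau envelope as a potential follows Davis and Drusvyatskiy \cite{DD}.

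{\it Organization of the paper.}
Section \ref{sec:background} fixes the notation. Section \ref{sec:PBF} states the assumptions, PBF, and the main theorem. Section \ref{sec:proof} proves the theorem, and Section \ref{sec:conclusion} closes with two remarks.

\section{Background}\label{sec:background}

This section has two subsections, one on notation and one on the stationarity notion and the Moreau envelope.

\subsection{Basic definitions and notation}

The norm is Euclidean, $\log$ is the natural logarithm, and $\log^+:=\max\{\log,0\}$. For a proper function $g$, a point $x\in\dom g$ and $\varepsilon\ge0$, the inclusion $v\in\partial_\varepsilon g(x)$ means that $g(u)\ge g(x)+\inner{v}{u-x}-\varepsilon$ for all $u$. We write ${\cal B}(g)$ for the set of proper lower semi-continuous convex minorants of $g$.

Let $g_m(\cdot;c):=g+\frac m2\|\cdot-c\|^2$. Expanding the squares gives
\begin{equation}\label{eq:shift}
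g_m(u;x)-g(x)=g_m(u;c)-g_m(x;c)+m\inner{c-x}{u-x}.
\end{equation}
The function $g$ is $m$-weakly convex if $g_m(\cdot;c)$ is convex for one, and hence every, $c$. Its Fr\'echet subdifferential is then $\partial g(x)=\partial_0[g_m(\cdot;x)](x)$; see Lemma 2.1 of \cite{DD}.

\subsection{Stationary points and the Moreau envelope}

The following notion is taken from \cite{LMZ}.

\begin{definition}
Given $\bar\eta,\bar\varepsilon>0$, we call $x\in\dom\phi$ a $(\bar\eta,\bar\varepsilon;m)$-regularized stationary point of $\phi$ if $\partial_{\bar\varepsilon}[\phi_m(\cdot;x)](x)$ contains a vector of norm at most $\bar\eta$.
\end{definition}

With $\mu$ as in \eqref{eq:null}, the objective of the prox subproblem at $c$ and the Moreau envelope are
\begin{equation}\label{eq:psi}
\psi_c(u):=\phi_m(u;c)+\frac1{2\lam}\|u-c\|^2=\phi(u)+\frac\mu2\|u-c\|^2,
\qquad
\hat M^\lam(c):=\min_u\psi_c(u).
\end{equation}
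If $\phi$ is proper, lower semi-continuous and $m$-weakly convex, then $\psi_c$ is $(1/\lam)$-strongly convex and has a unique minimizer. Note that $\hat M^\lam\ge\phi^*$.

\section{The Framework and Its Complexity}\label{sec:PBF}

The first subsection below lists the assumptions and bounds the error of a cut. The second recalls PBF and states the main theorem.

\subsection{Main assumptions}

As in \cite{LMZ}, we assume that:
\begin{itemize}
\item[(A1)] $f,h:\R^n\to\R\cup\{+\infty\}$ are proper and lower semi-continuous, $h$ is convex, $f$ is $m$-weakly convex with $m>0$, and $\dom h\subset\dom f$;
\item[(A2)] for some $M,L\ge0$, the oracle satisfies $f'(u)\in\partial f(u)$ and $\|f'(u)-f'(v)\|\le2M+L\|u-v\|$ for all $u,v\in\dom h$;
\item[(A3)] $\phi^*>-\infty$.
\end{itemize}
By \eqref{eq:shift}, $f'(z)+m(z-c)$ is a subgradient of $f_m(\cdot;c)$ at $z\in\dom h$. The corresponding cut and its error are
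\[
\ell_c(u;z):=f_m(z;c)+\inner{f'(z)+m(z-c)}{u-z},\qquad E_c(u;z):=f_m(u;c)-\ell_c(u;z).
\]

\begin{lemma}\label{lem:error}
For every $c\in\R^n$ and $u,v,z\in\dom h$, we have
\begin{align}
E_c(u;z)-E_c(v;z)&\le\big[2M+(L+m)\|u-z\|\big]\,\|u-v\|,\label{eq:slope}\\
E_c(u;z)&\le 2M\|u-z\|+\frac{L+m}2\|u-z\|^2.\label{eq:error}
\end{align}
\end{lemma}

\begin{proof}
The convex function $E_c(\cdot;z)$ has the subgradient $f'(u)-f'(z)+m(u-z)$ at $u$, so (A2) gives \eqref{eq:slope}. To get \eqref{eq:error}, sum \eqref{eq:slope} along a partition of the segment from $z$ to $u$, use $E_c(z;z)=0$, and let the mesh tend to zero.
\end{proof}

\subsection{The proximal bundle framework}

Given a center $c$ and a model $\Gamma_j\in{\cal B}(\phi_m(\cdot;c))$, iteration $j$ of PBF computes the minimizer $x_j$ and the value
\begin{equation}\label{eq:sub}
\theta_j:=\min_u\Big\{\Gamma_j(u)+\frac1{2\lam}\|u-c\|^2\Big\}.
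\end{equation}
A \emph{shadow} of $\Gamma_j$ is any $\bar\Gamma_j\in{\cal B}(\phi_m(\cdot;c))$ that yields the same minimizer and value when it replaces $\Gamma_j$ in \eqref{eq:sub}. In our notation, the framework of \cite{LMZ} reads as follows.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

PBF

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] The input is $\hat x_0\in\dom h$ and $\bar\eta,\bar\varepsilon,\lam>0$. Put $y_0=\hat y_0=\hat x_0$, $j=k=1$, and
\begin{equation}\label{eq:delta}
\delta=\min\Big\{\frac{\bar\varepsilon}{16},\frac{\lam\bar\eta^2}{64(m\lam+2)}\Big\},\qquad
\Gamma_1=\ell_{\hat y_0}(\cdot;\hat y_0)+h.
\end{equation}
\item[1.] With $c=\hat y_{k-1}$, obtain $x_j$ and $\theta_j$ from \eqref{eq:sub}. Put $y_j=x_j$ if $\psi_c(x_j)<\psi_c(y_{j-1})$, and $y_j=y_{j-1}$ otherwise.
\item[2.] Put $t_j=\psi_c(y_j)-\theta_j$ and $w_j=(c-x_j)/\lam+m(c-y_j)$.
\item[3.] Perform 3a if \eqref{eq:null} holds, and 3b otherwise.
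\begin{itemize}
\item[3a)] (null iteration) Pick a shadow $\bar\Gamma_j$ of $\Gamma_j$ and put $\Gamma_{j+1}=\max\{\bar\Gamma_j,\ \ell_c(\cdot;x_j)+h\}$.
\item[3b)] (serious iteration) Put $\hat y_k=y_j$, $\hat w_k=w_j$, and
\begin{equation}\label{eq:eps}
\hat\varepsilon_k=\phi_m(y_j;c)-\Gamma_j(x_j)-\frac1\lam\inner{c-x_j}{y_j-x_j}.
\end{equation}
Stop if $\|\hat w_k\|\le\bar\eta$ and $\hat\varepsilon_k\le\bar\varepsilon$. Otherwise, pick $\Gamma_{j+1}\in{\cal B}(\phi_m(\cdot;\hat y_k))$ with $\Gamma_{j+1}\ge\ell_{\hat y_k}(\cdot;\hat y_k)+h$, and increase $k$ by one.
\end{itemize}
\item[4.] Increase $j$ by one and return to step 1.
\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

The $k$-th \emph{cycle} consists of the iterations that start with the counter equal to $k$. It ends with its only serious iteration.

Define
\[
\kappa:=\lam(L+m),\qquad \Delta:=\hat M^\lam(\hat x_0)-\phi^*\ge0.
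\]
Part c) of the next result is Theorem 3.3 of \cite{LMZ}, and parts a) and b) sharpen it.

\begin{theorem}[Main Theorem]\label{thm:main}
Under (A1)--(A3), the following statements hold for every instance of PBF:
\begin{itemize}
\item[a)] the number of iterations in each cycle is at most
\[
N:=3+\frac{10\lam M^2}{\delta}+(4\kappa+2)\log(3\kappa+3);
\]
\item[b)] PBF stops at a $(\bar\eta,\bar\varepsilon;m)$-regularized stationary point $\hat y_k$ of $\phi$, where $k$ is at most
\[
K:=1+\frac87\max\Big\{\frac1{\bar\varepsilon},\frac{8\mu}{\bar\eta^2}\Big\}\Delta;
\]
\item[c)] the total number of iterations is at most
\begin{equation}\label{eq:LMZ}
\Big[4+4\kappa+\frac{16\lam M^2}{\delta}+(8\kappa+3)\log^+\bar\sigma\Big]
\Big[2\Big(\frac1{\bar\varepsilon}+\frac{8\mu}{\bar\eta^2}\Big)\Delta+2\Big],
\end{equation}
where
\begin{gather*}
\bar\sigma:=\frac{(4\kappa+1)\big(M^2+\beta_2[\beta_1(\Delta+2\delta)+4\zeta\lam M^2]\big)}{8\lam M^2},
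\qquad \zeta:=\min\Big\{1,\frac1{2\kappa}\Big\},\\
\beta_1:=\frac1\mu\Big(m+\frac2{\zeta\lam}\Big),\qquad
\beta_2:=\Big(\frac{L+m}2+1\Big)\zeta^{-2}\Big(\frac1{4\zeta\lam}+\frac m2\Big)^{-1}.
\end{gather*}
\end{itemize}
\end{theorem}

We make two remarks. First, the constants $\bar\sigma,\zeta,\beta_1,\beta_2$ play no role in our analysis. They appear only when we check that $NK$ does not exceed \eqref{eq:LMZ}. Second, when $M=0$, the bound \eqref{eq:LMZ} must be read as $+\infty$, whereas $NK$ is finite. For example, if $M=0$ and $\lam=1/(L+m)$, then no cycle has more than $13$ iterations.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

This section has three subsections. The first bounds the length of a cycle, the second bounds the number of cycles, and the third multiplies the two bounds.

We start with the facts shared by the first two. Fix a cycle $k$, with first iteration $i$ and center $c=\hat y_{k-1}$. Write $\psi=\psi_c$ and $E=E_c$, and let $p\in\dom h$ be the minimizer of $\psi$. Let $j$ be an iteration of this cycle. Every model majorizes an affine function plus $h$, so $x_j,y_j\in\dom h$. If $\Gamma$ is $\Gamma_j$ or one of its shadows, then strong convexity in \eqref{eq:sub} gives
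\begin{equation}\label{eq:growth}
\psi(u)\ge\Gamma(u)+\frac1{2\lam}\|u-c\|^2\ge\theta_j+\frac1{2\lam}\|u-x_j\|^2\qquad\forall u\in\R^n.
\end{equation}
By \eqref{eq:growth} with $u=p$ and by the strong convexity of $\psi$,
\begin{equation}\label{eq:dist}
\frac1{2\lam}\|x_j-p\|^2\le\psi(p)-\theta_j,\qquad
\frac1{2\lam}\|y_j-p\|^2\le\psi(y_j)-\psi(p).
\end{equation}
The two right-hand sides add up to $t_j$, so each is at most $t_j$. Finally, step 2 can be written as
\begin{equation}\label{eq:w}
w_j=\mu\,[\,c-qx_j-(1-q)y_j\,],\qquad q:=\frac1{\lam\mu}\in(0,1].
\end{equation}

\subsection{Bounding the length of a cycle}

The following lemma is the key step. It bounds the error of the first model of the cycle by the gap at any null iteration of that cycle.

\begin{lemma}\label{lem:key}
For every null iteration $J$ of the cycle, the following statements hold:
\begin{itemize}
\item[a)] $\|c-p\|\le3\sqrt{2\lam t_J}$;
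\item[b)] $\psi(y_J)-\theta_i\le\big[(3\kappa+3)\sqrt{t_J}+M\sqrt{2\lam}\,\big]^2$.
\end{itemize}
\end{lemma}

\begin{proof}
a) By \eqref{eq:dist}, both $x_J$ and $y_J$ lie within $\sqrt{2\lam t_J}$ of $p$, and hence so does $qx_J+(1-q)y_J$. By \eqref{eq:w} and \eqref{eq:null}, the distance from this point to $c$ is $\|w_J\|/\mu\le\sqrt{8t_J/\mu}\le2\sqrt{2\lam t_J}$.

b) The function $\tilde\psi:=\ell_c(\cdot;c)+h+\|\cdot-c\|^2/(2\lam)$ is $(1/\lam)$-strongly convex, and $\psi=\tilde\psi+E(\cdot;c)$ on $\dom h$. Since $\Gamma_i\ge\ell_c(\cdot;c)+h$, we have $\tilde\psi(x_i)\le\theta_i$. Put
\[
G:=2M+(L+m)\|c-p\|,\qquad d:=\|x_i-p\|.
\]
For $\tau\in(0,1]$, the strong convexity of $\tilde\psi$ and \eqref{eq:slope} with $(v,z)=(p,c)$ give
\[
0\le\frac{\psi(p+\tau(x_i-p))-\psi(p)}{\tau}
\le\theta_i-\tilde\psi(p)-\frac{1-\tau}{2\lam}d^2+[G+(L+m)\tau d]\,d.
\]
Letting $\tau\downarrow0$, we get $\tilde\psi(p)-\theta_i\le Gd-d^2/(2\lam)\le\lam G^2/2$. Moreover, $\psi(y_J)-\psi(p)\le t_J$, and $\psi(p)-\tilde\psi(p)=E(p;c)\le G\|c-p\|$ by \eqref{eq:error}. Adding these three inequalities and using a), we obtain
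\[
\psi(y_J)-\theta_i\le t_J+3G\sqrt{2\lam t_J}+\frac{\lam G^2}2\le\Big(3\sqrt{t_J}+G\sqrt{\lam/2}\Big)^2.
\]
The claim follows because $G\sqrt{\lam/2}\le M\sqrt{2\lam}+3\kappa\sqrt{t_J}$, again by a).
\end{proof}

\begin{proposition}\label{prop:length}
The cycle has at most $N$ iterations.
\end{proposition}

\begin{proof}
Since $N\ge1$, it suffices to show that $J-i\le N-2$ for every null iteration $J$ of the cycle. Put $s_j:=\psi(y_J)-\theta_j$ for $i\le j\le J$. For $i<j\le J$ and $r_j:=\|x_j-x_{j-1}\|$, we have
\begin{equation}\label{eq:two}
\frac{r_j^2}{2\lam}\le s_{j-1}-s_j,\qquad
s_j\le\psi(x_j)-\theta_j\le E(x_j;x_{j-1})\le2Mr_j+\frac{L+m}2r_j^2.
\end{equation}
The first inequality follows from $\Gamma_j\ge\bar\Gamma_{j-1}$ and \eqref{eq:growth} for $\bar\Gamma_{j-1}$ at $u=x_j$. The other three follow, in order, from step 1, from $\Gamma_j\ge\ell_c(\cdot;x_{j-1})+h$, and from \eqref{eq:error}. In particular, $s_i\ge\dots\ge s_J=t_J>\delta$.

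Since $2Mr_j\le s_j/2+2M^2r_j^2/s_j$, relations \eqref{eq:two} imply that
\[
s_j\le\Big(\frac{8\lam M^2}{s_j}+2\kappa\Big)(s_{j-1}-s_j).
\]
Add $s_{j-1}-s_j$ to both sides, divide by $s_{j-1}$, and use $1-1/a\le\log a$ to get
\[
1\le8\lam M^2\Big(\frac1{s_j}-\frac1{s_{j-1}}\Big)+(2\kappa+1)\log\frac{s_{j-1}}{s_j}.
\]
We sum over $i<j\le J$ and bound $s_i$ by Lemma \ref{lem:key}(b). With $\gamma:=M\sqrt{2\lam/\delta}$, this gives
\[
J-i\le\frac{8\lam M^2}{t_J}+(2\kappa+1)\log\frac{s_i}{t_J}
\le4\gamma^2+(4\kappa+2)\log(3\kappa+3+\gamma).
\]
By the concavity of $\log$, the last term exceeds $(4\kappa+2)\log(3\kappa+3)$ by at most $2\gamma\le1+\gamma^2$. As $5\gamma^2=10\lam M^2/\delta$, we conclude that $J-i\le N-2$.
\end{proof}

\subsection{Bounding the number of cycles}

The next lemma justifies the stopping test and shows how a cycle changes the Moreau envelope.

\begin{lemma}\label{lem:serious}
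If $j$ is the serious iteration of cycle $k$, then the following statements hold:
\begin{itemize}
\item[a)] $0\le\hat\varepsilon_k\le t_j$ and $w_j\in\partial_{\hat\varepsilon_k}[\phi_m(\cdot;y_j)](y_j)$;
\item[b)] $\hat M^\lam(c)-\hat M^\lam(y_j)\ge\|w_j\|^2/(4\mu)-t_j$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $j$.

a) Expanding the squares in $t=\psi(y)-\theta$ gives $t=\hat\varepsilon_k+\|y-x\|^2/(2\lam)\ge\hat\varepsilon_k$. Since $x$ solves \eqref{eq:sub}, the vector $v:=(c-x)/\lam$ is a subgradient of $\Gamma$ at $x$. Hence, for all $u$,
\[
\phi_m(u;c)\ge\Gamma(x)+\inner{v}{u-x}\stackrel{\eqref{eq:eps}}{=}\phi_m(y;c)+\inner{v}{u-y}-\hat\varepsilon_k.
\]
By \eqref{eq:shift}, this says that $\phi_m(u;y)\ge\phi(y)+\inner{w}{u-y}-\hat\varepsilon_k$, which is the inclusion. Taking $u=y$ gives $\hat\varepsilon_k\ge0$.

b) Let $z:=qp+(1-q)y$. By convexity,
\[
\psi(y)-\psi(z)\ge q[\psi(y)-\psi(p)]\stackrel{\eqref{eq:dist}}{\ge}\frac q{2\lam}\|y-p\|^2=\frac\mu2\|z-y\|^2,
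\]
and therefore, by \eqref{eq:psi},
\[
\hat M^\lam(y)\le\phi(z)+\frac\mu2\|z-y\|^2\le\psi(y)-\frac\mu2\|z-c\|^2.
\]
On the other hand, \eqref{eq:w} gives $w=\mu(c-z)+(p-x)/\lam$, so
\[
\frac{\|w\|^2}{4\mu}\le\frac\mu2\|z-c\|^2+\frac q{2\lam}\|x-p\|^2
\stackrel{\eqref{eq:dist}}{\le}\frac\mu2\|z-c\|^2+\psi(p)-\theta.
\]
The sum of the last two displays is the claim, because $\psi(p)=\hat M^\lam(c)$ and $\psi(y)-\theta=t$.
\end{proof}

\begin{proposition}\label{prop:number}
At most $K-1$ serious iterations fail the stopping test.
\end{proposition}

\begin{proof}
Suppose that the serious iteration $j$ of cycle $k$ fails the test. Since $\hat\varepsilon_k\le t_j\le\delta+\|\hat w_k\|^2/(8\mu)$, Lemma \ref{lem:serious}(b) gives
\[
\hat M^\lam(\hat y_{k-1})-\hat M^\lam(\hat y_k)\ge\frac{\|\hat w_k\|^2}{8\mu}-\delta\ge\hat\varepsilon_k-2\delta.
\]
Either $\|\hat w_k\|>\bar\eta$ or $\hat\varepsilon_k>\bar\varepsilon$, while \eqref{eq:delta} implies $\delta\le\bar\eta^2/(64\mu)$ and $2\delta\le\bar\varepsilon/8$. In both cases, the envelope drops by at least $\frac78\min\{\bar\varepsilon,\bar\eta^2/(8\mu)\}$. Since $\hat M^\lam\ge\phi^*$, these drops add up to at most $\Delta$.
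\end{proof}

\subsection{Completing the proof}

Part a) of Theorem \ref{thm:main} is Proposition \ref{prop:length}. In particular, every cycle ends, so part b) follows from Proposition \ref{prop:number} and Lemma \ref{lem:serious}(a). Thus PBF performs at most $NK$ iterations.

For part c), we may assume that $M>0$. Since $\zeta\lam m\le\zeta\kappa\le1/2$, we have $1/(4\zeta\lam)+m/2\le1/(2\zeta\lam)$, and hence $\zeta\beta_2\ge\kappa$. Keeping only the last term in the numerator of $\bar\sigma$, we get $\bar\sigma\ge2\kappa\zeta\beta_2\ge2\kappa^2$. Thus $\kappa\le\max\{1,\bar\sigma\}/\sqrt2$ and
\[
\log(3\kappa+3)\le\log\big(3+3/\sqrt2\big)+\log^+\bar\sigma\le\frac74+\log^+\bar\sigma.
\]
It follows that
\[
N\le\frac{13}2+7\kappa+\frac{10\lam M^2}{\delta}+(4\kappa+2)\log^+\bar\sigma,
\]
which is at most $7/4$ times the first factor of \eqref{eq:LMZ}. Since $K$ is at most $4/7$ times the second factor, $NK$ does not exceed \eqref{eq:LMZ}. \qed

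\section{Concluding Remarks}\label{sec:conclusion}

We end with two remarks on the scope of the argument.

First, step 3a enters the proof only through the relations $\Gamma_{j+1}\in{\cal B}(\phi_m(\cdot;c))$ and $\Gamma_{j+1}\ge\max\{\bar\Gamma_j,\ell_c(\cdot;x_j)+h\}$. Theorem \ref{thm:main} therefore still holds if further valid cuts are added at null iterations.

Second, for $M=0$ and large $\kappa$, the cycle bound is of order $\kappa\log\kappa$, as in \cite{LZ26} for the descent test in the convex case. We do not know whether the logarithm is necessary for PBF.

\end{document}
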